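\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ec}{ec}

\begin{document}

\title{Tree/Endofunction Contiguity for Sums of\\ Spanning Trees of Highly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $k\geq2$, and let $G$ be a simple graph on $n$ vertices with edge connectivity at least $\delta n$. We compare the sum of $k$ independent random mappings of $G$ (the random $k$-out subgraph) with the sum of $k$ independent uniform spanning trees and $k$ random edges. Any event of probability $\alpha$ in the first model has probability at most $C\alpha^{1-\epsilon}$ in the second, where $C$ depends only on $k,\delta,\epsilon$. So, concentration inequalities pass from independent variables to sums of trees with no Lipschitz or monotonicity assumption. Among graphs whose degrees agree up to a constant factor, linear edge connectivity is necessary, and the two models are mutually contiguous exactly when the degrees have order $n$ and the $k$-out subgraph is connected with high probability. In that case we also identify the limit laws of the likelihood ratio of the oriented models.
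\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $G$ be a connected simple graph on $V=\{1,\ldots,n\}$. Call $f\colon V\to V$ a \textbf{mapping} (or \textbf{endofunction}) of $G$ if $f(v)$ is a neighbor of $v$ for every $v$. A uniformly random mapping consists of $n$ independent choices, whereas the edges of a uniformly random spanning tree obey a global constraint. For the complete graph, Heilman \cite{Hei} moved concentration inequalities from mappings to trees with the R\'enyi--Joyal bijection, which turns a typical mapping into a tree by changing $O(\log n)$ edges. Some changes are unavoidable, since a typical mapping is disconnected. So, one has to check, for each quantity of interest, that the changed edges do little harm.

We show that this difficulty disappears once two or more trees are superimposed. If we forget which edge came from which tree, the global constraints become almost invisible. After an adjustment of $k$ edges to equalize the sizes, a sum of $k\geq2$ trees has a density with respect to a sum of $k$ mappings that is bounded in every $L^{p}$ with $p<\infty$, uniformly in $n$. This holds on every graph of linear edge connectivity (Theorem \ref{thm1}), and among regular graphs it holds only there (Theorem \ref{thm2}).

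\subsection{History of Tree/Mapping Comparisons}

The correspondence between mappings and doubly rooted trees is due to Joyal \cite{Joy}. A random tree and a random mapping have the same local limit on the complete graph \cite{Gri}, and more generally on regular graphs of growing degree \cite{NP}. Recently, M\'esz\'aros and Peled \cite{MP} coupled the two objects on any connected graph of minimum degree $d\geq2$ so that $O(n\log d/\sqrt{d})$ edges differ on average. That paper and \cite{Hei} are the closest predecessors of ours. A coupling that changes edges does not by itself control a property that one edge can destroy.

\subsection{Sums of Random Trees}

Sums of random trees have been studied for their expansion \cite{GRV}, their repeated edges \cite{JLMS}, and their perfect matchings and Hamilton cycles \cite{FKT}. There is a separate literature on random $k$-out graphs; see e.g.\ \cite{FF,BF,FJ}. There are two evident ways to pass from the second subject to the first:
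\begin{itemize}
\item Use a bijection or a coupling, and prove that the property survives the changed edges.
\item Condition each mapping to be a tree. This handles all events, but even on the complete graph it loses a factor of order $n^{k}$.
\end{itemize}
For random regular graphs, transfers of this kind are made by contiguity theorems \cite{RW,Jan95}. For example, sums of $k\geq2$ random Hamilton cycles and sums of $k$ random permutations, conditioned to be simple graphs, are mutually contiguous \cite{KW,GJKW}. We prove a counterpart for trees and mappings, with a quantitative bound and a general host graph.

\subsection{Our Contribution}

Let $f_{1},\ldots,f_{k}$ be independent uniform mappings of $G$, and let $T_{1},\ldots,T_{k}$ be independent uniform spanning trees of $G$. We use four multigraphs on $V$.
\begin{itemize}
\item $M_{k}$ has the $kn$ edges $\{v,f_{i}(v)\}$. It is the random $k$-out subgraph of $G$, with choices made with replacement.
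\item For $r\in V^{k}$, $M_{k}^{r}$ is $M_{k}$ without the $k$ edges $\{r_{i},f_{i}(r_{i})\}$.
\item $U_{k}:=T_{1}+\cdots+T_{k}$, with edges counted with multiplicity.
\item $U_{k}^{+}$ is $U_{k}$ together with $k$ independent uniform edges of $G$.
\end{itemize}
We write $\ec(G)$ for the edge connectivity of $G$. We write $\gamma(G):=1-\lambda_{2}$, where $\lambda_{2}$ is the second largest eigenvalue of simple random walk on $G$.

\begin{theorem}[\textbf{Comparison of All Events}]\label{thm1}
For all $k\geq2$ and $0<\delta,\epsilon<1$ there is $C=C(k,\delta,\epsilon)$ such that the following holds. If $G$ is a simple graph on $n$ vertices with $\ec(G)\geq\delta n$, then for every set $\cA$ of multigraphs and every $r\in V^{k}$,
$$\P(U_{k}\in\cA)\leq C\,\P(M_{k}^{r}\in\cA)^{1-\epsilon},\qquad\quad
\P(U_{k}^{+}\in\cA)\leq C\,\P(M_{k}\in\cA)^{1-\epsilon}.$$
\end{theorem}

The theorem fails for $k=1$, since on the complete graph $M_{1}^{r}$ is a tree with probability $n^{n-2}/(n-1)^{n-1}\sim e/n$. It covers the trees of \cite{Hei} conditioned on a set $S$ being independent, provided $|S|\leq(1-\delta)n$: take $G$ to be the complete graph with the edges inside $S$ deleted.

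For sequences of random objects, write $X_{n}\lhd Y_{n}$ if $\P(Y_{n}\in\cA_{n})\to0$ implies $\P(X_{n}\in\cA_{n})\to0$. The sequences are \textbf{mutually contiguous} if this holds in both directions. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}[\textbf{Criterion for Contiguity}]\label{thm2}
Fix $k\geq2$, and let $G_{n}$ be connected simple graphs on $n\to\infty$ vertices.
\begin{itemize}
\item[(a)] Suppose $\ec(G_{n})\geq\delta n$ for a fixed $\delta>0$. Then $U_{k}^{+}\lhd M_{k}$, and the following are equivalent: {\rm(i)} $M_{k}\lhd U_{k}^{+}$; {\rm(ii)} $M_{k}$ is connected with high probability; {\rm(iii)} $n\gamma(G_{n})\to\infty$.
\item[(b)] Suppose $\ec(G_{n})=o(n)$, and the ratio of the largest to the smallest degree of $G_{n}$ is bounded. Then the total variation distance between $U_{k}^{+}$ and $M_{k}$ tends to $1$.
\end{itemize}
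In particular, when the degree ratio is bounded, $U_{k}^{+}$ and $M_{k}$ are mutually contiguous if and only if the degrees have order $n$ and $M_{k}$ is connected with high probability.
\end{theorem}

Part (b) needs some hypothesis on the degrees, since on a star the two models coincide.

The remaining difference between the models can be described exactly. Let $P$ be the transition matrix of simple random walk on $G$, with stationary law $\pi$. Let $\vec M_{k}$ be the directed multigraph with arcs $(v,f_{i}(v))$. Orient each $T_{i}$ toward an independent root with law $\pi$, add an arc from that root to a uniform neighbor, and call the sum $\vec U_{k}^{+}$. Ignoring directions gives $M_{k}$ and $U_{k}^{+}$.

\begin{theorem}[\textbf{Limit of the Likelihood Ratio}]\label{thm3}
Fix $k\geq2$ and $\delta>0$. Suppose $\ec(G_{n})\geq\delta n$, $n\gamma(G_{n})\to\infty$, and $\tr P^{\ell}\to t_{\ell}$ for each $\ell\geq2$. Let $W$ be the density of the law of $\vec U_{k}^{+}$ with respect to that of $\vec M_{k}$, evaluated at $\vec M_{k}$. Then $W$ converges in distribution to the almost surely positive variable
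$$\prod_{\ell\geq2}(1-k^{1-\ell})^{\zeta_{\ell}}\,e^{kt_{\ell}/\ell},$$
where the $\zeta_{\ell}$ are independent Poisson variables with means $k^{\ell}t_{\ell}/\ell$.
\end{theorem}

The traces lie in $[0,1/\delta]$, so they always converge along a subsequence. The variable $\zeta_{\ell}$ is the limiting number of directed $\ell$-cycles, and $k^{1-\ell}$ is the chance that such a cycle comes from a single mapping.

Products of this form are familiar from small subgraph conditioning \cite{RW,Jan95}. That method requires an asymptotically exact second moment, which we do not compute. We expand the density in orthogonal components, in the spirit of \cite{Jan94}. The components are essentially supported on unions of monochromatic cycles. A random recoloring destroys this structure, so forgetting the colors damps the components of degree $s$ by a factor $e^{-cs}$.

\subsection{The Main Application}

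Let $F$ be any real function of multigraphs. Then $F(M_{k}^{r})$ is a function of $k(n-1)$ independent variables. Under the hypotheses of Theorem \ref{thm1}, for all $m,t,\psi$,
$$\P(|F(M_{k}^{r})-m|\geq t)\leq e^{-\psi}\qquad\Longrightarrow\qquad\P(|F(U_{k})-m|\geq t)\leq Ce^{-(1-\epsilon)\psi}.$$
The center $m$ and the deviation $t$ are unchanged. So, the bound remains useful when $F$ has fluctuations of order one, or is the indicator of a delicate property.

For the existence of bounded degree subgraphs, even the adjustment of $k$ edges can be removed. Examples include matchings, cycles, factors, and copies of a given spanning tree of bounded degree.

\begin{cor}[\textbf{Bounded Degree Subgraphs}]\label{mainapp}
Fix $k\geq2$, $\delta>0$ and $\Delta\geq1$. Suppose $\ec(G_{n})\geq\delta n$, and let $\cF_{n}$ be any family of subgraphs of $G_{n}$ with maximum degree at most $\Delta$. If $M_{k}$ contains a member of $\cF_{n}$ with high probability, then so does $U_{k}$. The converse holds if $M_{k}$ is connected with high probability.
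\end{cor}

\subsection{Organization}

\begin{itemize}
\item Section \ref{secdens} writes the density of one tree as a determinant.
\item Section \ref{seccolor} proves the exponential damping, Proposition \ref{decay}.
\item Section \ref{secineq} proves Theorem \ref{thm1}.
\item Section \ref{seccont} proves Theorems \ref{thm3} and \ref{thm2}, and then Corollary \ref{mainapp}.
\item Section \ref{secstd} collects the general inequalities that we use.
\item The Appendix, Section \ref{secapp}, contains routine estimates for cycles and paths of random mappings.
\end{itemize}

\section{Tree/Endofunction Densities}\label{secdens}

Except in the proof of Theorem \ref{thm2}(b), we assume $\ec(G)\geq\delta n$ and put $K:=1/\delta$. Positive constants $C,c$ may change from line to line. They depend only on $k$, $\delta$ and the fixed parameters of the statement at hand. We assume that $n$ is large in terms of these parameters. This loses nothing in Theorem \ref{thm1}, since for bounded $n$ the densities below are bounded.

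Every degree $d(v)$ is at least $\delta n$. So, for all $u,v\in V$ and $\ell\geq1$,
\begin{equation}\label{flat}
P^{\ell}(v,u)\leq K/n,\qquad \tr P^{\ell}\leq K,\qquad \delta/n\leq\pi(v)\leq K/n.
\end{equation}
Let $1=\lambda_{1}>\lambda_{2}\geq\cdots\geq\lambda_{n}$ be the eigenvalues of $P$, with eigenfunctions $\phi_{j}$ orthonormal in $L^{2}(\pi)$. Vectors are columns, and $\one$ is the vector of ones. The matrix
$$Z(u,w):=1_{u=w}+\sum_{j\geq2}\frac{\lambda_{j}}{1-\lambda_{j}}\phi_{j}(u)\phi_{j}(w)\pi(w)$$
satisfies $Z(I-P)=I-\one\pi^{\top}$ and $Z\one=\one$. For a mapping $f$, let $A(v,u):=1_{f(v)=u}$. When $f$ is uniformly random, the rows of $A$ are independent and $\E A=P$. For every $f$,
\begin{equation}\label{cycleprod}
\det(I-zA)=\prod_{\text{cycles }O\text{ of }f}(1-z^{|O|}).
\end{equation}

\subsection{A Determinant Formula}

\begin{definition}[\textbf{Tree Density}]\label{densdef}
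Let $\theta$ be a probability measure on $V$. Choose a root $r$ with law $\theta$ and an independent uniform spanning tree. Map each $v\neq r$ to the next vertex on its path to $r$, and map $r$ to a uniform neighbor. Let $h^{\theta}$ be the density of this random mapping with respect to the uniform mapping.
\end{definition}

The following is a form of the matrix-tree theorem.

\begin{lemma}\label{detlem}
Let $x(v):=\theta(v)/\pi(v)$ and $\xi:=(A-P)Z(I-x\pi^{\top})$. Then $h^{\theta}(f)=\det(I-\xi)$.
\end{lemma}
\begin{proof}
For a stochastic matrix $Q$, let $\kappa_{r}(Q)$ be the determinant of $I-Q$ with row and column $r$ deleted. Since $(I-Q)\one=0$, column $r$ of the adjugate of $I-Q$ is $\kappa_{r}(Q)\one$. Hence
$$\det(I-Q+x\pi^{\top})=\sum_{r}\kappa_{r}(Q)x(r).$$
Now $\kappa_{r}(A)$ is the indicator that every cycle of $f$ contains $r$, i.e.\ that $f$ restricted to $V\setminus\{r\}$ is a tree oriented toward $r$. By multilinearity, this event has probability $\kappa_{r}(P)$. That probability is the number of spanning trees divided by $\prod_{v\neq r}d(v)$, so $\kappa_{r}(P)=\kappa\,\pi(r)$ for some $\kappa>0$. Therefore $\det(I-P+x\pi^{\top})=\kappa$, and
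$$h^{\theta}(f)=\sum_{r}\theta(r)\frac{\kappa_{r}(A)}{\kappa\,\pi(r)}=\frac{\det(I-A+x\pi^{\top})}{\det(I-P+x\pi^{\top})}.$$
Since $\pi^{\top}x=1$, we have $(I-x\pi^{\top})(I-P+x\pi^{\top})=I-P$. So $\xi(I-P+x\pi^{\top})=(A-P)(I-\one\pi^{\top})=A-P$, and the last ratio equals $\det(I-\xi)$.
\end{proof}

\subsection{Graphs With Bottlenecks}

The spectral gap of $G$ can have order $1/n$, in which case $Z$ is far from the identity. We will show that $\xi$ is nevertheless a mild perturbation of $A$. The next proof approximates a function by one with boundedly many values, an idea used for the improved Cheeger inequality of \cite{KLLOT}.

\begin{lemma}[\textbf{$L^{1}$ Gradient Bound}]\label{gradlem}
For every $\phi\colon V\to\mathbb{R}$,
$$\sum_{v,u}\pi(v)P(v,u)|\phi(u)-\phi(v)|\leq C\,\|(I-P)\phi\|_{L^{1}(\pi)}.$$
\end{lemma}
\begin{proof}
Norms and inner products here refer to $\pi$. Put $\eta:=\|(I-P)\phi\|_{1}$. Let $(v,u)$ have law $\pi(v)P(v,u)$, and write $\nabla\phi:=\phi(u)-\phi(v)$. Divide $[\min\phi,\max\phi]$ into at most $2K+1$ intervals, so that the interior of each contains the values of at most $\delta n/2$ vertices. Fix one interval $[\alpha,\beta]$, with midpoint $m$, and put
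$$\chi:=\max(\alpha,\min(\phi,\beta)),\qquad \psi:=\min(\chi-\alpha,\beta-\chi)=\tfrac12|\phi-\alpha|+\tfrac12|\phi-\beta|-|\phi-m|.$$
As $|\nabla\phi|$ is the sum of $|\nabla\chi|$ over the intervals, it suffices to show $\E|\nabla\chi|\leq17\eta$.

For real $t$, Jensen's inequality gives Kato's inequality $(I-P)|\phi-t|\leq|(I-P)\phi|$. The left side has mean zero, so its $L^{1}$ norm is at most $2\eta$. Thus $\|(I-P)\psi\|_{1}\leq4\eta$. The support $B$ of $\psi$ has at most $\delta n/2$ vertices, so $P1_{B}\leq1/2$. By reversibility,
$$\|\psi\|_{1}=\langle(I-P)\psi,1_{B}\rangle+\langle\psi,P1_{B}\rangle\leq4\eta+\|\psi\|_{1}/2,$$
so $\|\psi\|_{1}\leq8\eta$. Also,
$$\E(\nabla\chi)^{2}\leq\E\,\nabla\chi\nabla\phi=2\langle\chi-m,(I-P)\phi\rangle\leq(\beta-\alpha)\eta.$$
For $0\leq b\leq a\leq1$ we have $(a-b)(1-a+b)\leq\min(a,1-a)+\min(b,1-b)$, as one sees by comparing $a$ and $b$ with $1/2$. After rescaling, this says
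$$|\nabla\chi|\leq(\nabla\chi)^{2}/(\beta-\alpha)+\psi(u)+\psi(v).$$
Taking expectations finishes the proof.
\end{proof}

\begin{lemma}[\textbf{Structure of $\xi$}]\label{structlem}
For every $\theta$ we can write
\begin{equation}\label{struct}
\xi=A(I+R)+\sum_{j=1}^{q}y_{j}\beta_{j}^{\top}+N,\qquad q\leq4K+1.
\end{equation}
Here $R,N$ are deterministic matrices with entries bounded in absolute value by $C/n$, and the $\beta_{j}$ are deterministic vectors with $\|\beta_{j}\|_{\infty}\leq C$. The entry $y_{j}(v)$ depends only on $v$ and $f(v)$. The function $a(v,f(v)):=\sum_{j}|y_{j}(v)|$ satisfies
\begin{equation}\label{abound}
\max a\leq C,\qquad\sum_{v}\E\,a(v,f(v))\leq C.
\end{equation}
If $\theta=\pi$, then also $\max a\leq C/(n\gamma(G))$.
\end{lemma}
\begin{proof}
Lemma \ref{gradlem} applied to $\phi_{j}$ gives
\begin{equation}\label{eiggrad}
\sum_{\{u,v\}\in E(G)}|\phi_{j}(u)-\phi_{j}(v)|\leq Cn^{2}(1-\lambda_{j}).
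\end{equation}
The left side is the integral over $t$ of the number of edges leaving $\{\phi_{j}>t\}$. For $j\geq2$ we have $\max\phi_{j}-\min\phi_{j}\geq1$, so this integral is at least $\delta n$. Hence $\gamma(G)\geq c/n$.

Let $J:=\{j\geq2\colon\lambda_{j}>1/2\}$. By \eqref{flat},
$$\sum_{j}\lambda_{j}^{2}\leq K,\qquad\sum_{j}\lambda_{j}^{2}\phi_{j}(v)^{2}=P^{2}(v,v)/\pi(v)\leq K^{2}.$$
So $|J|\leq4K$, and $\|\phi_{j}\|_{\infty}\leq2K$ for $j\in J$. Let $R$ be the part of the sum defining $Z$ with $j\notin J$. To bound it, write $\lambda/(1-\lambda)=\lambda+\lambda^{2}/(1-\lambda)$. The first terms add up to $P(u,w)-\pi(w)-\sum_{j\in J}\lambda_{j}\phi_{j}(u)\phi_{j}(w)\pi(w)=O(1/n)$. The second terms contribute at most $2K^{2}\pi(w)$ in absolute value, by the Cauchy--Schwarz inequality. For $j\in J$, put
$$y_{j}(v):=\frac{\lambda_{j}\big(\phi_{j}(f(v))-\phi_{j}(v)\big)}{n(1-\lambda_{j})},\qquad\beta_{j}(w):=n\pi(w)\phi_{j}(w).$$
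Since $(A-P)\phi_{j}=(A-I)\phi_{j}+(1-\lambda_{j})\phi_{j}$,
$$(A-P)Z=A(I+R)+\sum_{j\in J}y_{j}\beta_{j}^{\top}+N,\qquad N:=-P(I+R)+\frac1n\sum_{j\in J}\lambda_{j}\phi_{j}\beta_{j}^{\top}.$$
The entries of $N$ are $O(1/n)$. We have $|y_{j}(v)|\leq C/(n\gamma(G))\leq C$, and $\sum_{v}\E|y_{j}(v)|\leq C$ by \eqref{eiggrad}.

To obtain $\xi$, add one more term $y_{0}\beta_{0}^{\top}$, where $y_{0}:=-(A-P)Zx/n$ and $\beta_{0}:=n\pi$. Since $x/n\leq K\theta$, the last display gives
$$|y_{0}(v)|\leq C\Big(\theta(f(v))+\frac1n+\sum_{j\in J}|y_{j}(v)|\Big).$$
As $\sum_{v}\E\,\theta(f(v))\leq K$, we get \eqref{abound}. If $\theta=\pi$, then $x=\one$ and $y_{0}=0$. Finally, relabel $J\cup\{0\}$ as $\{1,\ldots,q\}$.
\end{proof}

\section{Forgetting the Colors}\label{seccolor}

Fix root distributions $\theta_{1},\ldots,\theta_{k}$. Let $\xi_{i}$ be the matrix of Lemma \ref{detlem} for $\theta_{i}$ and $f_{i}$. Define $H$ and $H_{s}$ by
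\begin{equation}\label{Hdef}
H:=\prod_{i=1}^{k}h^{\theta_{i}}(f_{i})=\sum_{s\geq0}H_{s},\qquad\quad\sum_{s\geq0}H_{s}z^{s}:=\prod_{i=1}^{k}\det(I-z\xi_{i}).
\end{equation}
Give the arc $(v,f_{i}(v))$ the color $i$. Let $\Gamma$ be the group of families $\sigma=(\sigma_{v})_{v\in V}$ of permutations of $\{1,\ldots,k\}$, where $\sigma_{v}$ acts on the colors of the arcs leaving $v$. This action preserves the law of $(f_{1},\ldots,f_{k})$, and knowing the orbit is the same as knowing $\vec M_{k}$. So, the averages of $H$ and $H_{s}$ over $\Gamma$ are
$$W:=\E(H\mid\vec M_{k}),\qquad W_{s}:=\E(H_{s}\mid\vec M_{k}).$$
When every $\theta_{i}$ is $\pi$, this $W$ is the likelihood ratio in Theorem \ref{thm3}.

\begin{prop}[\textbf{Exponential Damping}]\label{decay}
If $k\geq2$, then $\|W_{s}\|_{2}\leq Ce^{-cs}$ for all $s\geq0$.
\end{prop}

\subsection{Diagrams}

\begin{definition}[\textbf{Diagram}]
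A \textbf{slot} is a pair $(v,i)\in V\times\{1,\ldots,k\}$. A \textbf{diagram} $\omega$ is a set of colored arcs along edges of $G$, with at most one arc of color $i$ leaving $v$ for each slot $(v,i)$. It has $|\omega|$ arcs, and its weight $m(\omega)$ is the product of $P(v,u)$ over its arcs $(v,u)$.

A vertex is \textbf{balanced} if, in every color, its in-degree equals its out-degree. An arc is \textbf{repeated} if another arc has the same tail and head. The \textbf{defect} $D(\omega)$ is the number of unbalanced vertices plus the number of repeated arcs.
\end{definition}

The group $\Gamma$ acts on diagrams and preserves $m$. For a set $Q$ of slots, let $\omega_{Q}$ be the random diagram formed by the arcs of $f_{1},\ldots,f_{k}$ in those slots. Let $\E_{b}$ denote integration over the value in slot $b$. For a function $F$ on diagrams with $s$ arcs, put
$$I_{s}(F):=\sum_{|Q|=s}\Big(\prod_{b\in Q}(1-\E_{b})\Big)F(\omega_{Q}),\qquad\|F\|_{(s)}^{2}:=\sum_{|\omega|=s}m(\omega)F(\omega)^{2}.$$
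As in the Hoeffding decomposition, the summands are orthogonal, and each product of operators is an orthogonal projection. So $\|I_{s}(F)\|_{2}\leq\|F\|_{(s)}$. Also, $I_{s}$ commutes with $\Gamma$, because the $k$ slots at a vertex have the same law.

Write $B[S]$ for the principal submatrix of a matrix $B$ indexed by $S$. Given a diagram $\omega$, let $S_{i}$ be the set of tails of its arcs of color $i$, and define
$$g(\omega):=(-1)^{|\omega|}\prod_{i=1}^{k}\det\big((\xi_{i}-N_{i})[S_{i}]\big).$$
Here $N_{i}$ is the last term of \eqref{struct} for $\xi_{i}$, and $f_{i}$ is read from $\omega$ on $S_{i}$. This makes sense because row $v$ of $\xi_{i}$ depends only on $f_{i}(v)$. That row has mean zero, so centering row $v$ of $\xi_{i}-N_{i}$ gives row $v$ of $\xi_{i}$. Expanding \eqref{Hdef} in principal minors and using multilinearity, we get $H_{s}=I_{s}(g)$. With a bar denoting the average over $\Gamma$, it follows that
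\begin{equation}\label{todiagrams}
\|W_{s}\|_{2}=\|I_{s}(\overline{g})\|_{2}\leq\|\overline{g}\|_{(s)}.
\end{equation}

The next lemma says that the norms of $g$ grow subexponentially, and that $g$ is concentrated on diagrams of small defect.

\begin{lemma}[\textbf{Counting Diagrams}]\label{countlem}
If $g(\omega)\neq0$, then all in-degrees of $\omega$ are at most $\Delta_{0}:=k(4K+2)$. For fixed $0<\rho<1$ and $L\geq1$,
$$\sum_{\omega}m(\omega)g(\omega)^{2}\rho^{|\omega|}L^{D(\omega)}\leq C.$$
\end{lemma}
\begin{proof}
Consider one color, given by a function $f\colon S\to V$ with $|S|=s$. By \eqref{struct}, each row of $(\xi-N)[S]$ is a sum of two rows. Expand the determinant accordingly, and let $S'\subseteq S$ be the set of rows taken from $\sum_{j}y_{j}\beta_{j}^{\top}$. The term indexed by $S'$ vanishes if $|S'|>q$, by the rank bound. It also vanishes if $f$ is not injective on $S\setminus S'$, since two rows are then equal. Call the remaining sets $S'$ admissible. If one exists, all in-degrees in this color are at most $q+1$. This proves the first assertion.

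For $v\in S\setminus S'$, the row has squared Euclidean norm at most $1+C/n$ if $f(v)\in S$, and at most $C/n$ if $f(v)\notin S$. For $v\in S'$ the squared norm is at most $Cs\,a(v,f(v))^{2}\leq Cs\,a(v,f(v))$. There are at most $(s+1)^{q}$ admissible sets. So, the Hadamard and Cauchy--Schwarz inequalities give
\begin{equation}\label{minorbound}
\det\big((\xi-N)[S]\big)^{2}\leq C(s+1)^{2q}\sum_{S'\text{ admissible}}(C/n)^{t}\prod_{v\in S'}a(v,f(v)),
\end{equation}
where $t:=|f(S\setminus S')\setminus S|$.

For admissible $S'$, the arcs leaving $S\setminus S'$ form vertex-disjoint directed cycles and paths. Regard each vertex of $S'$ that lies on none of them as a path of length zero. Then $t$ paths end outside $S$, and the other $|S'|$ paths end in $S'$. A vertex can be unbalanced in this color only if it is an endpoint of a path or lies in $f(S')$. There are at most $2t+3q$ such vertices.

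Call an arc \textbf{old} if an arc of lower color has the same tail and head. The number of repeated arcs of $\omega$ is at most twice the number of old arcs. So, up to a constant, we can pay for $L^{D(\omega)}$ with a factor $L^{2}$ for each old arc and a factor $L^{2}$ for each path ending outside $S$. It remains to bound the sum over one color, uniformly in the arcs of the lower colors. We can then sum out the colors in the order $k,\ldots,1$.

Choose $\rho<\rho_{1}<\rho_{2}<1$, so that $(s+1)^{2q}\rho^{s}\leq C\rho_{1}^{s}$. Let $\widetilde P(v,u):=\rho_{1}L^{2}P(v,u)$ if $(v,u)$ occurs in a lower color, and $\widetilde P(v,u):=\rho_{1}P(v,u)$ otherwise. For large $n$, the row sums of $\widetilde P$ are at most $\rho_{1}(1+kL^{2}K/n)\leq\rho_{2}$. Its entries are at most $L^{2}K/n$. Hence
$$\widetilde P^{\ell}(v,u)\leq C\rho_{2}^{\ell}/n,\qquad\forall\,\ell\geq1.$$
So, the total $\widetilde P$-weight of all cycles is at most $C$, as is the total weight of all paths ending at any given vertex $w$.

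A path ending at $w\notin S$ carries the additional factor $CL^{2}/n$. A path ending at $w\in S'$ carries, after summing over $f(w)$, an additional factor at most $L^{2}\E\,a(w,f(w))$. By \eqref{abound}, both factors have bounded sums over $w$. Thus the total weight $w_{*}$ of all cycles and all paths of the two kinds is bounded. The collection of cycles and paths, with their kinds, determines $S$, $S'$ and $f|_{S\setminus S'}$. Its weight is the product of the weights of its members. The sum over all collections is therefore at most $e^{w_{*}}\leq C$.
\end{proof}

\subsection{Random Recoloring}

Put $b:=1/(2\Delta_{0}(\Delta_{0}+1)(k+1))$. Call a diagram $\omega$ \textbf{good} if its in-degrees are at most $\Delta_{0}$ and $D(\omega)\leq b|\omega|/4$. The following lemma is the only step in the proof of Theorem \ref{thm1} that needs $k\geq2$.

\begin{lemma}[\textbf{Recoloring}]\label{recolor}
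Let $\omega$ be any diagram with $s$ arcs, and let $\sigma$ be uniform in $\Gamma$. Then $\P(\sigma\omega\text{ is good})\leq e^{-bs/8}$.
\end{lemma}
\begin{proof}
Recoloring changes neither the in-degrees nor the number of repeated arcs. So, we may assume that the in-degrees are at most $\Delta_{0}$ and that at most $s/2$ arcs are repeated. Then at least $s/(2\Delta_{0})$ vertices are heads of non-repeated arcs. For such a vertex $w$, let $B_{w}$ consist of $w$ and its in-neighbors. We have $|B_{w}|\leq\Delta_{0}+1$, and each vertex belongs to at most $k+1$ of these sets. Greedily select $j\geq bs$ such vertices whose sets $B_{w}$ are disjoint.

Whether $w$ is balanced in $\sigma\omega$ depends only on $(\sigma_{v})_{v\in B_{w}}$. So, these events are independent for the selected vertices. Let $(v,w)$ be a non-repeated arc, and condition on all permutations except $\sigma_{v}$. Since $v\neq w$, this fixes the colors of all other arcs entering or leaving $w$. The color of $(v,w)$ is still uniform, and at most one color balances $w$. Hence $w$ is balanced with probability at most $1/k\leq1/2$.

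If $\sigma\omega$ is good, then at most $j/4$ selected vertices are unbalanced. By Lemma \ref{hoeff}, this has probability at most $e^{-j/8}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{decay}]
Write $g=g_{1}+g_{2}$, where $g_{1}$ is the restriction of $g$ to good diagrams. Apply Lemma \ref{countlem} with $\rho:=e^{-b/16}$ and $L:=e^{1/2}$. By the Cauchy--Schwarz inequality and Lemma \ref{recolor}, $(\overline{g_{1}})^{2}\leq e^{-bs/8}\,\overline{g^{2}}$ on diagrams with $s$ arcs. Since $m$ is invariant,
$$\|\overline{g_{1}}\|_{(s)}^{2}\leq e^{-bs/8}\|g\|_{(s)}^{2}\leq Ce^{-bs/8}\rho^{-s}=Ce^{-bs/16}.$$
On the support of $g_{2}$ the in-degrees are at most $\Delta_{0}$, so the defect exceeds $bs/4$. Thus
$$\|\overline{g_{2}}\|_{(s)}^{2}\leq\|g_{2}\|_{(s)}^{2}\leq CL^{-bs/4}\rho^{-s}=Ce^{-bs/16}.$$
Now use \eqref{todiagrams}.
\end{proof}

\section{Inequalities From Mappings to Sums of Trees}\label{secineq}

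Proposition \ref{decay} already bounds $W$ in $L^{2}$. To reach higher moments, we interpolate with a bound that may grow in $s$, but at an arbitrarily small exponential rate.

\begin{lemma}\label{lplem}
For fixed $0<\rho<1$ and $1\leq p<\infty$, we have $\|H_{s}\|_{p}\leq C\rho^{-s}$ for all $s\geq0$.
\end{lemma}
\begin{proof}
Let $z\in\mathbb{C}$ with $|z|=\rho$, and put $\Psi:=(I-zA)^{-1}=\sum_{i\geq0}z^{i}A^{i}$. By \eqref{struct},
$$\det(I-z\xi)=\det(I-zA)\,\det\Big(I-z\Psi(AR+N)-\sum_{j=1}^{q}(z\Psi y_{j})\beta_{j}^{\top}\Big).$$
Since $A$ is stochastic, the entries of $\Psi(AR+N)$ are $O(1/n)$. Also, the $\ell^{1}$ norm of $\Psi y_{j}$ is at most
\begin{equation}\label{Ydef}
Y:=\sum_{u\in V}\sum_{i\geq0}\rho^{i}a(f^{i}(u),f^{i+1}(u)),
\end{equation}
where $f^{i}$ is the $i$-th iterate. By \eqref{cycleprod} and Lemma \ref{ranklem},
$$|\det(I-z\xi)|\leq C(1+Y)^{q}\prod_{\text{cycles }O\text{ of }f}(1+\rho^{|O|}).$$
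All moments of the right side are bounded, by Lemma \ref{momlem} and H\"older's inequality. So, the product of determinants in \eqref{Hdef} is bounded in $L^{p}$, uniformly on $|z|=\rho$. Cauchy's integral formula for $H_{s}$ and Minkowski's inequality give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $p>2$ with $1/p\leq\epsilon$, and put $\alpha:=1/(p-1)$. H\"older's inequality, Proposition \ref{decay} and Lemma \ref{lplem} give
$$\|W_{s}\|_{p}\leq\|W_{s}\|_{2}^{\alpha}\|W_{s}\|_{2p}^{1-\alpha}\leq\|W_{s}\|_{2}^{\alpha}\|H_{s}\|_{2p}^{1-\alpha}\leq Ce^{-c\alpha s}\rho^{-s}.$$
Here $c$ comes from Proposition \ref{decay} and does not depend on $\rho$. Take $\rho:=e^{-c\alpha/2}$ and sum over $s$. Uniformly in the root distributions, we obtain
\begin{equation}\label{Wp}
\|W\|_{p}\leq C.
\end{equation}

First let every $\theta_{i}$ be $\pi$. In Definition \ref{densdef}, the edge added at the root is then a uniform edge, independent of the tree. So, under the measure with density $H$, the multigraph $M_{k}$ has the law of $U_{k}^{+}$. Hence
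\begin{equation}\label{change}
\P(U_{k}^{+}\in\cA)=\E\,H1_{M_{k}\in\cA}=\E\,W1_{M_{k}\in\cA}\leq\|W\|_{p}\,\P(M_{k}\in\cA)^{1-1/p}.
\end{equation}

Next let $\theta_{i}$ be the point mass at $r_{i}$. Under the measure with density $H$, the multigraph $M_{k}^{r}$ has the law of $U_{k}$. It is invariant under the subgroup $\Gamma_{0}\subseteq\Gamma$ that acts trivially at $r_{1},\ldots,r_{k}$. This subgroup has index at most $(k!)^{k}$. Since $H\geq0$, the average of $H$ over $\Gamma_{0}$ is at most $(k!)^{k}W$. Thus $\P(U_{k}\in\cA)\leq(k!)^{k}\,\E\,W1_{M_{k}^{r}\in\cA}$, and H\"older's inequality applies again.
\end{proof}

\section{Contiguity}\label{seccont}

\subsection{The Likelihood Ratio}

In this subsection every root distribution is $\pi$, and $n\gamma(G_{n})\to\infty$. By Proposition \ref{decay}, it is enough to find the limits of finitely many $W_{s}$ at a time. A similar scheme of moment bounds followed by convergence of coefficients is used for characteristic polynomials of random matrices in \cite{BCG,Cos}. We write $[z^{s}]$ for the coefficient of $z^{s}$ in a power series.

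\begin{lemma}\label{fixedlem}
For each fixed $s$,
$$[z^{s}]\det(I-z\xi)-[z^{s}]\frac{\det(I-zA)}{\det(I-zP)}\to0\qquad\text{in probability}.$$
\end{lemma}
\begin{proof}
We first replace $\xi$ by $A-P$. The entries of $A-P$ have second moments at most $K/n$. By \eqref{struct}, the entries in row $v$ of $\xi-(A-P)$ have second moments at most $\eta_{v}:=C(n^{-2}+\E\,a(v,f(v))^{2})$. Since $\max a\to0$, \eqref{abound} gives $\eta:=\sum_{v}\eta_{v}\to0$. Both $\xi$ and $A-P$ have independent centered rows. So, the differences $\det\xi[S]-\det(A-P)[S]$ are orthogonal for distinct $S$. If $|S|=s$, such a difference is a signed sum of at most $2^{s}s!$ products of independent entries, each product containing an entry of $\xi-(A-P)$. Summing over $S$ gives
$$\big\|[z^{s}]\det(I-z\xi)-[z^{s}]\det(I-z(A-P))\big\|_{2}^{2}\leq C\big((K+\eta)^{s}-K^{s}\big)\to0.$$

As formal power series, $\det(I-zB)=\exp(-\sum_{\ell\geq1}z^{\ell}\tr B^{\ell}/\ell)$. For fixed $\ell$, the variables $\tr A^{\ell}$ are tight by Lemma \ref{poisson}. It therefore suffices to prove
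\begin{equation}\label{traces}
\tr(A-P)^{\ell}-(\tr A^{\ell}-\tr P^{\ell})\to0\qquad\text{in probability}.
\end{equation}
Expand $(A-P)^{\ell}$ into words. Up to a cyclic shift, each word other than $A^{\ell}$ has the form $A^{m_{1}}P\cdots A^{m_{j}}P$ with $j\geq1$. Its trace is
$$n^{-j}\sum_{u_{1},\ldots,u_{j}}\prod_{i=1}^{j}nP(f^{m_{i}}(u_{i}),u_{i+1}),\qquad u_{j+1}:=u_{1}.$$
This is an average of terms bounded by $K^{j}$. The first $\ell$ steps of the orbits of $2j$ independent uniform vertices can be coupled with independent random walks until some vertex is visited twice. By \eqref{flat}, that happens with probability $O(1/n)$. So, the trace has mean $\tr P^{\ell}+O(1/n)$ and second moment $(\tr P^{\ell})^{2}+O(1/n)$. The signs of these words add up to $-1$, which proves \eqref{traces}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Fix $s$. Since $\tr P=0$, Lemma \ref{fixedlem} and \eqref{cycleprod} show that
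$$H_{s}-[z^{s}]\Big(\exp\Big(k\sum_{\ell\geq2}\frac{z^{\ell}\tr P^{\ell}}{\ell}\Big)\prod_{\text{monochromatic cycles }O}(1-z^{|O|})\Big)\to0$$
in probability. Both terms are bounded in $L^{2}$, by Lemmas \ref{lplem} and \ref{poisson}. So, the convergence holds in $L^{1}$, and it survives averaging over $\Gamma$.

Let $X_{\ell}$ be the number of directed $\ell$-cycles of $\vec M_{k}$. By Lemma \ref{poisson}, the cycles of length at most $s$ are vertex-disjoint with high probability. On that event, a uniform recoloring makes them monochromatic independently, with probability $k^{1-\ell}$ for a cycle of length $\ell$. Therefore
$$W_{s}-[z^{s}]\prod_{\ell=2}^{s}(1-k^{1-\ell}z^{\ell})^{X_{\ell}}\exp\big(kz^{\ell}\tr P^{\ell}/\ell\big)\to0$$
in probability. By Lemma \ref{poisson} again, any finitely many $W_{s}$ converge jointly in distribution to the corresponding coefficients of
$$\Phi(z):=\prod_{\ell\geq2}(1-k^{1-\ell}z^{\ell})^{\zeta_{\ell}}e^{kt_{\ell}z^{\ell}/\ell}.$$

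Fix $1<\tau<\sqrt{k}$, and put $u_{\ell}:=k^{1-\ell}\tau^{\ell}\leq\tau^{2}/k<1$. On $|z|\leq\tau$, the logarithm of the $\ell$-th factor is bounded in absolute value by $|\zeta_{\ell}-\E\zeta_{\ell}|u_{\ell}+C\zeta_{\ell}u_{\ell}^{2}$. This bound has mean $O((\tau/\sqrt{k})^{\ell})$, which is summable. So, almost surely, $\Phi$ is analytic and has no zero on $|z|<\tau$. In particular $\Phi(1)>0$, and $\Phi(1)$ is the sum of the coefficients of $\Phi$. Finally, Proposition \ref{decay} gives $\|\sum_{s>j}W_{s}\|_{2}\leq Ce^{-cj}$ uniformly in $n$. Letting $n\to\infty$ and then $j\to\infty$ shows that $W$ converges in distribution to $\Phi(1)$.
\end{proof}

\begin{example}
On the complete graph, $t_{\ell}=1$ for all $\ell\geq2$. By \eqref{Wp} the moments of $W$ converge as well. In particular,
$$\E W^{2}\to\exp\Big(\sum_{\ell\geq2}\frac{k^{2-\ell}}{\ell}\Big)=e^{-k}\Big(\frac{k}{k-1}\Big)^{k^{2}}.$$
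For two trees the limit is $16/e^{2}$.
\end{example}

\subsection{The Criterion}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Theorem \ref{thm1} gives $U_{k}^{+}\lhd M_{k}$. Since $U_{k}^{+}$ is always connected, (i) implies (ii).

Assume (iii). By \eqref{change}, for every $\eta>0$,
$$\P(M_{k}\in\cA_{n})\leq\P(W\leq\eta)+\eta^{-1}\P(U_{k}^{+}\in\cA_{n}).$$
Every subsequence has a further subsequence on which all the traces converge. There, $W$ has an almost surely positive limit by Theorem \ref{thm3}. This proves (i).

It remains to show that (ii) fails if $n\gamma(G_{n})$ is bounded along a subsequence. There $\lambda_{2}>1/2$ for large $n$, so $\|\phi_{2}\|_{\infty}\leq2K$. As $\phi_{2}$ has mean zero and norm one, its positive and negative parts both have mean at least $1/(4K)$. So, the sets $\{\phi_{2}>1/(8K)\}$ and $\{\phi_{2}<0\}$ both have at least $cn$ vertices. By \eqref{eiggrad}, for some $0\leq t\leq1/(8K)$, only $O(n)$ edges leave $\{\phi_{2}>t\}$.

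Starting from this cut, repeatedly move to the other side any vertex that has more than two thirds of its neighbors there. Each move reduces the size of the cut by at least $\delta n/3$. So, the process stops after $O(1)$ moves, with both sides nonempty. Let $b_{v}\leq2/3$ be the final fraction of the neighbors of $v$ across the cut. Then $\sum_{v}b_{v}=O(1)$. The probability that no edge of $M_{k}$ crosses the cut is $\prod_{v}(1-b_{v})^{k}$, which is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b) and the last assertion]
We may pass to subsequences freely. If the minimum degree is at least $cn$, then with high probability $M_{k}$ misses a given cut with $o(n)$ edges. Then $M_{k}$ is disconnected, while $U_{k}^{+}$ is connected.

So, assume that the degrees are $o(n)$. For an edge $e=\{u,v\}$, put $\mu_{e}:=1/d(u)+1/d(v)$ and $\nu_{e}:=\P(e\in T_{1})$. The bounded degree ratio gives
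$$\Lambda:=\sum_{\{u,v\}\in E(G_{n})}\frac{1}{d(u)d(v)}\to\infty,\qquad\sum_{e}\mu_{e}^{2}=O(\Lambda).$$
Let $m_{e}\leq2k$ denote the multiplicity of $e$. Its mean is $k\mu_{e}$ in $M_{k}$ and $k\nu_{e}$ in $U_{k}$, and its variance is at most its mean. Put $\Theta:=\sum_{e}(\mu_{e}-\nu_{e})^{2}/(\mu_{e}+\nu_{e})$. We use one of two statistics. Each changes by $O(1)$ on passing from $U_{k}$ to $U_{k}^{+}$.

Suppose $\Theta\to\infty$, and consider $\sum_{e}m_{e}(\mu_{e}-\nu_{e})/(\mu_{e}+\nu_{e})$. Its means in $M_{k}$ and $U_{k}$ differ by $k\Theta$. Separating the positive and negative coefficients and using Lemma \ref{negcor}, its variance is at most $2k\Theta$ in both models.

Suppose instead that $\Theta$ is bounded, and consider $\sum_{e}\binom{m_{e}}{2}$. Its means in $M_{k}$ and $U_{k}$ are
$$\binom k2\sum_{e}\mu_{e}^{2}+k\Lambda\qquad\text{and}\qquad\binom k2\sum_{e}\nu_{e}^{2}.$$
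Since $\sum_{e}(\mu_{e}-\nu_{e})^{2}\leq3\Theta$, the Cauchy--Schwarz inequality shows that these differ by $k\Lambda+O(\sqrt{\Lambda})$. The summands are bounded, so Lemma \ref{negcor} gives variance $O(\Lambda)$ in both models. In either case, Chebyshev's inequality proves (b).

For the last assertion, mutual contiguity forces $\liminf\ec(G_{n})/n>0$ by (b), and it forces $M_{k}$ to be connected with high probability. Conversely, suppose the degrees have order $n$ and $M_{k}$ is connected with high probability. The first paragraph of this proof gives $\liminf\ec(G_{n})/n>0$, so (a) applies.
\end{proof}

\subsection{Removing the Extra Edges}

\begin{proof}[Proof of Corollary \ref{mainapp}]
The converse assertion follows from $U_{k}\subseteq U_{k}^{+}$ and Theorem \ref{thm2}(a). For the first assertion, let $E_{r}$ be the event that $M_{k}^{r}$ contains no member of $\cF_{n}$. By Theorem \ref{thm1}, it suffices to show $\min_{r}\P(E_{r})\to0$. The idea is that $E_{r}$ does not depend on the heads of the deleted arcs, while a bounded degree subgraph uses few of the arcs entering a vertex of large degree.

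Fix $m\geq1$. Let $B_{r}$ be the event that, for every $i$, the vertex $f_{i}(r_{i})$ has more than $m$ preimages under $f_{i}$. Condition on all values other than $f_{1}(r_{1}),\ldots,f_{k}(r_{k})$. This determines $E_{r}$, and the conditional probability of $B_{r}$ is
$$\prod_{i=1}^{k}\sum_{u}P(r_{i},u)\,1_{|f_{i}^{-1}(u)\setminus\{r_{i}\}|\geq m}.$$
The factors are independent and lie in $[0,1]$. Each vertex $u$ has at least $\delta n-1$ possible preimages other than $r_{i}$, each with probability at least $1/n$. So, each factor has mean at least $c(m)>0$. Its variance is at most $K/n$, by Lemma \ref{negcor}. Hence, uniformly in $r$,
\begin{equation}\label{indep}
\P(B_{r})\geq c(m)^{k},\qquad\P(E_{r}\cap B_{r})=\P(E_{r})\P(B_{r})+o(1).
\end{equation}

Now fix $f_{1},\ldots,f_{k}$ such that $M_{k}$ contains some $F\in\cF_{n}$, and mark one colored arc for each edge of $F$. The set of $r$ for which $B_{r}$ holds is a product $V_{1}\times\cdots\times V_{k}$, where $V_{i}$ is the union of the fibers of $f_{i}$ of size greater than $m$. In each such fiber, at most $\Delta$ vertices have a marked arc of color $i$. If $E_{r}$ holds, then one of the $k$ deleted arcs is marked. So, $E_{r}$ holds for at most a fraction $k\Delta/m$ of the product. Taking expectations,
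$$\sum_{r}\P(E_{r}\cap B_{r})\leq\frac{k\Delta}{m}\sum_{r}\P(B_{r})+o(n^{k}).$$
By \eqref{indep}, $\min_{r}\P(E_{r})\leq k\Delta/m+o(1)$. Since $m$ is arbitrary, the proof is complete.
\end{proof}

\section{Auxiliary Inequalities}\label{secstd}

Hadamard's inequality bounds the absolute value of a determinant by the product of the Euclidean norms of its rows, or of its columns. We also use the following consequence.

\begin{lemma}[\textbf{Bounded Rank Perturbations}]\label{ranklem}
Let $B$ be a complex $n\times n$ matrix with entries bounded in absolute value by $b/n$. Let $x_{j},\beta_{j}\in\mathbb{C}^{n}$ with $\|\beta_{j}\|_{\infty}\leq b$, for $1\leq j\leq q$. Then
$$\Big|\det\Big(I+B+\sum_{j=1}^{q}x_{j}\beta_{j}^{\top}\Big)\Big|\leq C(b,q)\prod_{j=1}^{q}(1+2\|x_{j}\|_{\ell^{1}}).$$
\end{lemma}
\begin{proof}
The determinant is affine in each $x_{j}$ separately. An affine function satisfies $F(x)=F(0)+\sum_{u}x(u)(F(e_{u})-F(0))$, where the $e_{u}$ are the standard basis vectors. So, it suffices to prove a constant bound when each $x_{j}$ is zero or a basis vector. The sum then affects a set $S$ of at most $q$ rows. Divide those rows by $\sqrt n$, and multiply the columns indexed by $S$ by $\sqrt n$. The determinant is unchanged. The columns in $S$ now have bounded norm, and the others have squared norm $1+O(1/n)$. Apply Hadamard's inequality.
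\end{proof}

\begin{lemma}[\textbf{Hoeffding's Inequality}, \cite{Hoe}]\label{hoeff}
Given $j$ independent events, each of probability at least $1/2$, the probability that at most $j/4$ of them occur is at most $e^{-j/8}$.
\end{lemma}

\begin{lemma}[\textbf{Negative Correlation}]\label{negcor}
Let $G$ be any connected simple graph. In $M_{k}$ and in $U_{k}$, nondecreasing functions of the multiplicities of two distinct edges have nonpositive covariance. The same holds for the numbers of preimages, within a fixed set, of two distinct vertices under a uniform mapping.
\end{lemma}
\begin{proof}
Two indicators with nonpositive covariance are negatively associated. This applies to two distinct edges of a uniform spanning tree \cite[Section 4.2]{LP}, and to two mutually exclusive outcomes of one choice $f_{i}(v)$. Negative association is preserved under independent unions and under nondecreasing functions of disjoint sets of variables \cite{JP}.
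\end{proof}

\section{Appendix: Cycles and Paths}\label{secapp}

This section uses only \eqref{flat} and \eqref{abound}. In counting cycles of $\vec M_{k}$, parallel arcs are regarded as distinct.

\begin{lemma}[\textbf{Short Cycles}]\label{poisson}
Fix $s$, and let $X_{\ell}$ be the number of directed $\ell$-cycles of $\vec M_{k}$. Each moment of $X_{2},\ldots,X_{s}$ is bounded in $n$, and with probability $1-O(1/n)$ the cycles of length at most $s$ are vertex-disjoint. If $\tr P^{\ell}\to t_{\ell}$ for each $\ell$, then $X_{2},\ldots,X_{s}$ converge in distribution to independent Poisson variables with means $k^{\ell}t_{\ell}/\ell$.
\end{lemma}
\begin{proof}
The expected number of copies of a fixed directed multigraph with $i$ vertices and $j$ arcs is at most $n^{i}(kK/n)^{j}$. A union of distinct directed cycles that are not vertex-disjoint has $j>i$. So, such unions occur with probability $O(1/n)$, and they contribute $O(1/n)$ to each joint factorial moment. Vertex-disjoint tuples with $m_{\ell}$ cycles of length $\ell$ contribute $\prod_{\ell}(k^{\ell}\tr P^{\ell}/\ell)^{m_{\ell}}+O(1/n)$, since the terms with a repeated vertex in the product of traces have total weight $O(1/n)$. The method of moments completes the proof.
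\end{proof}

\begin{lemma}[\textbf{Discounted Cycles and Paths}]\label{momlem}
Fix $0<\rho<1$ and an integer $p\geq1$. For a uniform mapping $f$, with $Y$ as in \eqref{Ydef},
$$\E\prod_{\text{cycles }O\text{ of }f}(1+\rho^{|O|})^{p}\leq C,\qquad\E Y^{p}\leq C.$$
\end{lemma}
\begin{proof}
Use $(1+\rho^{\ell})^{p}\leq1+2^{p}\rho^{\ell}$ and expand the product. The cycles of a mapping are disjoint, and disjoint cycles occur independently. So, the first expectation is at most $\exp(\sum_{\ell}2^{p}\rho^{\ell}\tr P^{\ell})\leq C$.

Grouping the terms of $Y$ by the first visit of an orbit to a vertex gives $Y\leq(1-\rho)^{-1}\sum_{i\geq0}\rho^{i}Y_{i}$, where
$$Y_{i}:=\sum_{v_{0},\ldots,v_{i}\text{ distinct}}\ \sum_{v_{i+1}}a(v_{i},v_{i+1})\prod_{j=0}^{i}1_{f(v_{j})=v_{j+1}}.$$
Condition on the values of $f$ on a set $B$ of $m$ vertices. Let $P_{B}$ be $P$ with those rows replaced by the corresponding point masses, and put $\alpha_{i}(w):=\sum_{v}P_{B}^{i}(v,w)$. Since $\sum_{w}\alpha_{i}(w)=n$,
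$$\alpha_{i+1}(w)\leq K+\sum_{v\in B\colon f(v)=w}\alpha_{i}(v).$$
Summing over $w\in B$ and using induction gives $\sum_{v\in B}\alpha_{i}(v)\leq Km(i+1)$. Hence $\alpha_{i}(w)\leq K(m+1)(i+1)$ for every $w$. By \eqref{abound},
$$\E(Y_{i}\mid f|_{B})\leq\sum_{w}\alpha_{i}(w)\,\E\big(a(w,f(w))\mid f|_{B}\big)\leq C(m+1)^{2}(i+1).$$
Expand $p-1$ of the factors in $Y_{i}^{p}$. Each resulting term prescribes $f$ on at most $(p-1)(i+1)$ vertices. So $\E Y_{i}^{p}\leq C(i+1)^{3}\,\E Y_{i}^{p-1}$, and by induction $\|Y_{i}\|_{p}\leq C(i+1)^{3}$. Minkowski's inequality now bounds $\|Y\|_{p}$.
\end{proof}

\end{document}
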